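\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,tikz}
\usepackage[small]{caption}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\MC}{\textup{\textsc{LocalMaxCut}}}

\title{Symmetric Distance Preservation Games:\\ A Short Proof That Jump Stability Is PLS-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distance preservation game (DPG), agents pick points in the unit interval and try to match their ideal distances to one another. Aziz, Chan, Lederer, Narang, and Walsh (2025) proved that computing a jump stable location profile of a symmetric DPG is PLS-complete. We give a shorter proof of this theorem. The difficult step of their reduction is to force certain agents to the middle of the interval, for which they use gadgets of growing size and a case analysis of median positions. We replace this step by a gadget with five agents, whose analysis takes a few lines. As a by-product, the problem remains PLS-complete for symmetric DPGs in which each agent cares about at most $11$ others.
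\end{abstract}

\section{Introduction}

Suppose that the members of a department choose desks along a corridor. Some pairs of colleagues have agreed on how far apart they would like to sit, and everyone may move at any time. Is there a seating plan in which nobody wants to move? And how hard is it to find one?

\citet{ACLNW25} formalized these questions by means of \emph{distance preservation games (DPGs)}. They call a seating plan a location profile, and they call it jump stable if no agent gains by moving alone. When the ideal distances are symmetric, as in our corridor, such a profile always exists. The most demanding result of their paper, Theorem~4, states that computing one is nevertheless PLS-complete.

Their proof encodes a cut of a graph by placing one agent per vertex at $0$ or $1$. These agents must be kept out of the interior of the interval, yet remain free to switch ends. Enemies located at $\frac12$ have exactly this effect. The difficulty is to make sure that these enemies are at $\frac12$ in \emph{every} jump stable profile, even though no agent has a fixed position. Most of the original proof is spent on this task. The next example shows how five agents can accomplish it.

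\begin{example}\label{ex:gadget}
Two talkative friends $a$ and $b$ want to share a desk. Two quiet colleagues $e$ and $f$ want to be at distance $1$ from both friends. A manager $m$ wants to be at distance $\frac12$ from $e$ and $f$, and at distance $1$ from an outsider $v$. All these wishes are mutual; see Figure~\ref{fig:gadget}.

In a jump stable profile, $a$ and $b$ sit together: otherwise, the one whose desk is weakly worse with respect to $e$ and $f$ would join the other. From here on, two wishes outweigh one. The two friends drive each of $e$ and $f$ to an end of the corridor, wherever $m$ is. In turn, $e$ and $f$ draw $m$ to the middle, wherever $v$ is. It is irrelevant whether $e$ and $f$ choose the same end.
\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[ag/.style={draw,circle,minimum size=0.75cm,inner sep=0pt},
  lb/.style={fill=white,inner sep=2pt},thick]
\node[ag] (a) at (0,1) {$a$};
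\node[ag] (b) at (0,-1) {$b$};
\node[ag] (e) at (3,1) {$e$};
\node[ag] (f) at (3,-1) {$f$};
\node[ag] (m) at (5.7,0) {$m$};
\node[ag,dashed] (v) at (8.2,0) {$v$};
\draw[latex-latex] (a) -- node[lb] {$0$} (b);
\draw[latex-latex] (a) -- node[lb] {$1$} (e);
\draw[latex-latex] (b) -- node[lb] {$1$} (f);
\draw[latex-latex] (a) -- node[lb,pos=0.27] {$1$} (f);
\draw[latex-latex] (b) -- node[lb,pos=0.27] {$1$} (e);
\draw[latex-latex] (e) -- node[lb] {$\frac12$} (m);
\draw[latex-latex] (f) -- node[lb] {$\frac12$} (m);
\draw[latex-latex] (m) -- node[lb] {$1$} (v);
\end{tikzpicture}
\caption{A midpoint gadget attached to $v$. Labels are ideal distances. Only $v$ may have further relationships.}
\label{fig:gadget}
\end{figure}

\paragraph{Our Contribution.}
We turn Example~\ref{ex:gadget} into a complete proof of the PLS-completeness theorem (Theorem~\ref{thm:main}). The only result that this proof assumes is the PLS-completeness of finding a locally optimal cut, which is also the starting point of the original proof. Table~\ref{tab:comparison} compares the two reductions.

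\begin{itemize}[itemsep=2pt,topsep=2pt,leftmargin=*]
\item \citet{ACLNW25} hold each midpoint agent in place by two mutually hostile groups of $2|V|$ agents, where $V$ is the vertex set of the input graph. Each group has one exceptional member. Their analysis sorts both groups and distinguishes three cases, with subcases, by the relative positions of the medians. We use the five agents of Example~\ref{ex:gadget} instead. No sorting, exceptional members, or case analysis of medians is needed.
\item Our reduction increases degrees only by a constant factor. Hence, PLS-completeness also holds for symmetric DPGs in which every agent cares about at most $11$ others (Corollary~\ref{cor:degree}).
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
 & \textbf{\citet{ACLNW25}} & \textbf{This paper}\\
\toprule
Agents per midpoint gadget & $4|V|+1$ & $5$\\
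Largest relationship set & $5|V|$ & $2\Delta+1$\\
Total number of agents & $4|V|^2+2|V|$ & $6|V|+10|E|$\\
\bottomrule
\end{tabular}
\caption{The two reductions, applied to a graph $(V,E)$ of maximum degree $\Delta\geq 1$.}
\label{tab:comparison}
\end{table}

\paragraph{Related Work.}
The closest work is that of \citet{ACLNW25}, and we know of no other proof of their theorem. We keep several of their ideas: the encoding of edge weights as ideal distances, the use of midpoint agents to push vertex agents outwards, and the use of agents at $0$ and $1$ to hold the midpoint agents. Counting gains against losses, as in Lemma~\ref{lem:majority}, also occurs in their proof. Our proof of membership in PLS is a condensed form of the arguments for their Theorems~1 and~3. The new ingredient is the gadget, and in particular the pair of friends from which its analysis starts.

PLS was introduced by \citet{JPY88}. The completeness of finding a locally optimal cut is due to \citet{SY91}, and \citet{ET11} extended it to graphs of maximum degree five. \citet{LBNPD19} combine the latter result with auxiliary players to obtain hardness at constant degree for discrete preference games; Corollary~\ref{cor:degree} follows the same pattern.

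Jump stability has also been studied when agents occupy the nodes of a graph. For symmetric topological distance games, finding a jump stable assignment is PLS-complete \citep{BS24}. By contrast, \citet{DEGKS26} show that the problem is solvable in polynomial time for symmetric DPGs on graphs.

\section{Model}\label{sec:model}

We use the notation of \citet{ACLNW25}. A DPG $I=\langle N,(M_i)_{i\in N},(d_i)_{i\in N}\rangle$ has a set $N$ of $n$ agents. Agent $i$ cares about the agents in a \emph{relationship set} $M_i\subseteq N\setminus\{i\}$ and has an \emph{ideal distance} $d_i(j)\in[0,1]$ to each $j\in M_i$. In computational problems, ideal distances are rational numbers written in binary. The game is \emph{symmetric} if $j\in M_i$ implies both $i\in M_j$ and $d_j(i)=d_i(j)$.

A \emph{location profile} is a vector $A\in[0,1]^N$. It gives agent $i$ the utility
\[
u_i(A)=\sum_{j\in M_i}u_i(A,j),\qquad\text{where}\qquad
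u_i(A,j)=1-\big|\,|A_i-A_j|-d_i(j)\,\big|.
\]
In particular, $u_i(A,j)=|A_i-A_j|$ if $d_i(j)=1$, and $u_i(A,j)=1-|A_i-A_j|$ if $d_i(j)=0$.

\subsection{Objectives}

\paragraph{Jump stability.}
Write $A^{i\mapsto x}$ for the profile obtained from $A$ by moving agent $i$ to $x$. The profile $A$ is \emph{jump stable} if $u_i(A^{i\mapsto x})\leq u_i(A)$ for every $i\in N$ and $x\in[0,1]$.

\paragraph{Social welfare.}
The \emph{social welfare} of $A$ is $\SW_I(A)=\sum_{i\in N}u_i(A)$. We need it only as a potential function.

\subsection{Local Search}

A local search problem assigns to each instance a set of solutions of polynomial bit length, an integer objective, and a neighborhood of each solution. It belongs to PLS if polynomial time suffices to recognize solutions, to produce an initial solution, to evaluate the objective, and to find a better neighbor whenever there is one. The task is to find a \emph{local optimum}, that is, a solution without a better neighbor. A PLS-reduction consists of two polynomial time maps: the first transforms instances, and the second sends every local optimum of the new instance to a local optimum of the original one.

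An instance of \MC{} is a simple undirected graph $G=(V,E)$ with positive integer edge weights $w$, written in binary. A solution is a cut $(X,V\setminus X)$, and the objective is to maximize the total weight of the edges crossing it. The neighbors of a cut arise by moving one vertex to the other side. This problem is PLS-complete \citep{SY91}.

\section{Jump Stability}\label{sec:JS}

We first verify membership in PLS. We then analyze the gadget and use it to prove hardness.

\subsection{Membership in PLS}

Since the action space is continuous, we need to specify a finite set of solutions. A sufficiently fine grid works.

\begin{proposition}\label{prop:membership}
The problem of computing a jump stable location profile of a symmetric DPG is in PLS.
\end{proposition}

\begin{proof}
Let $k$ be the product of the denominators of all ideal distances, and let $K=\{0,\frac1k,\dots,1\}$. The solutions are the profiles in $K^N$, which have polynomial bit length. The initial solution puts everyone at $0$, and the objective is to maximize the integer $k\cdot\SW_I(A)$. The neighbors of $A$ are the $O(n^2)$ profiles $A^{i\mapsto x}$ with $i\in N$ and $x$ in the set
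\[
S_i=[0,1]\cap\Big(\{0,1\}\cup\bigcup_{j\in M_i}\{A_j-d_i(j),\,A_j,\,A_j+d_i(j)\}\Big)\subseteq K.
\]
They can be listed and evaluated in polynomial time.

The function $x\mapsto u_i(A^{i\mapsto x})$ is affine between consecutive points of $S_i$, so its maximum on $[0,1]$ is attained in $S_i$. Moreover, by symmetry, each relationship of $i$ contributes the same utility to both of its agents. Thus,
\[
\SW_I(A^{i\mapsto x})-\SW_I(A)=2\big(u_i(A^{i\mapsto x})-u_i(A)\big).
\]
Hence, a profile in $K^N$ is a local optimum if and only if it is jump stable.
\end{proof}

\subsection{The Midpoint Gadget}

We start with two situations in which a majority of an agent's relationships overrules the rest.

\begin{lemma}\label{lem:majority}
Let $A$ be a jump stable profile of a DPG, let $i\in N$, and let $J\subseteq M_i$ satisfy $|J|>|M_i\setminus J|$.
\begin{enumerate}[label=\textup{(\arabic*)},itemsep=2pt,topsep=2pt]
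\item If $d_i(j)=1$ for all $j\in J$ and the agents in $J$ share a location, then $A_i\in\{0,1\}$.
\item If $d_i(j)=\frac12$ and $A_j\in\{0,1\}$ for all $j\in J$, then $A_i=\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), let $y$ be the shared location, so that $u_i(A,j)=|A_i-y|$ for $j\in J$. Set $x=0$ if $A_i\leq y$ and $x=1$ otherwise. In (2), we have $u_i(A,j)=1-|A_i-\frac12|$ for $j\in J$, and we set $x=\frac12$.

In both situations, a jump of $i$ to $x$ raises $i$'s utility from each agent in $J$ by exactly $|x-A_i|$. By the triangle inequality, it lowers $i$'s utility from each agent in $M_i\setminus J$ by at most $|x-A_i|$. Jump stability therefore gives
\[
0\geq u_i(A^{i\mapsto x})-u_i(A)\geq\big(|J|-|M_i\setminus J|\big)\,|x-A_i|,
\]
so $A_i=x$.
\end{proof}

To \emph{attach a midpoint gadget} to an agent $v$, we add five new agents $a,b,e,f,m$ with the following mutual ideal distances (Figure~\ref{fig:gadget}):
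\[
d_a(b)=0,\qquad d_a(e)=d_a(f)=d_b(e)=d_b(f)=1,\qquad d_m(e)=d_m(f)=\tfrac12,\qquad d_m(v)=1.
\]
The new agents have no other relationships, so each of them cares about exactly three agents. We call $m$ the \emph{midpoint agent} of the gadget.

\begin{lemma}\label{lem:gadget}
If a DPG contains a midpoint gadget with midpoint agent $m$, then $A_m=\frac12$ in every jump stable profile $A$.
\end{lemma}

\begin{proof}
Let $g(x)=|x-A_e|+|x-A_f|$. Since $a$ and $b$ play the same role, we may assume that $g(A_a)\leq g(A_b)$. Agent $a$ has utility $g(A_a)+1-|A_a-A_b|$ and would get $g(A_b)+1$ by jumping to $A_b$. Hence, $A_a=A_b$. Now Lemma~\ref{lem:majority}(1) with $J=\{a,b\}$ gives $A_e,A_f\in\{0,1\}$, and Lemma~\ref{lem:majority}(2) with $J=\{e,f\}$ gives $A_m=\frac12$.
\end{proof}

\subsection{Symmetric Distance Preservation Games}

It remains to give every vertex more midpoint gadgets than it has neighbors.

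\begin{theorem}[{\citealp[Theorem~4]{ACLNW25}}]\label{thm:main}
The problem of computing a jump stable location profile of a symmetric DPG is PLS-complete.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:membership}, it suffices to give a reduction from \MC. Let $(G,w)$ be an instance with $G=(V,E)$. We may assume that $E\neq\varnothing$, and we write $W$ for the largest edge weight. We build a symmetric DPG in polynomial time as follows.
\begin{itemize}[itemsep=2pt,topsep=2pt,leftmargin=*]
\item Every vertex is an agent. For each edge $vz\in E$, the agents $v$ and $z$ care about each other, with
$d_v(z)=d_z(v)=\frac12+\frac{w(vz)}{2W}$.
\item To each $v\in V$, we attach $\deg(v)+1$ midpoint gadgets, where $\deg(v)$ is the degree of $v$ in $G$.
\end{itemize}

Let $A$ be any jump stable profile. By Lemma~\ref{lem:gadget}, all midpoint agents are at $\frac12$. For each $v\in V$, they make up $\deg(v)+1$ of the $2\deg(v)+1$ agents in $M_v$, so $A_v\in\{0,1\}$ by Lemma~\ref{lem:majority}(1). We map $A$ to the cut $(X,V\setminus X)$ with $X=\{v\in V\colon A_v=0\}$.

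Consider the jump of a vertex $v$ to the opposite end $1-A_v$. It leaves $v$'s distance to every midpoint agent unchanged. A neighbor $z$ of $v$ in $G$ yields utility $1-d_v(z)$ when the two are at the same end, and $d_v(z)$ when they are at opposite ends. As $2d_v(z)-1=w(vz)/W$, we obtain
\begin{equation}\label{eq:flip}
W\cdot\big(u_v(A^{v\mapsto 1-A_v})-u_v(A)\big)
=\sum_{\substack{z\colon vz\in E\\ A_z=A_v}}w(vz)-\sum_{\substack{z\colon vz\in E\\ A_z\neq A_v}}w(vz).
\end{equation}
The right-hand side is the change in the weight of the cut when $v$ switches sides. The left-hand side is at most $0$ by jump stability. Thus, the cut is a local optimum.
\end{proof}

The hardness argument applies to all jump stable profiles in $[0,1]^N$, so it does not depend on the grid used in Proposition~\ref{prop:membership}.

Although the theorem does not require it, every locally optimal cut also arises from a jump stable profile. Place the vertices at $0$ and $1$ according to the cut, and in each gadget put $e,f$ at $0$, $m$ at $\frac12$, and $a,b$ at $1$. The agents $a,b,e,f$ meet all their ideal distances. A jump of length $\delta$ costs $m$ a utility of $2\delta$ from $e$ and $f$ and gains at most $\delta$ from $v$. Finally, the estimate in the proof of Lemma~\ref{lem:majority}(1) shows that a vertex weakly prefers the nearer end to any interior point, and by \eqref{eq:flip} it does not gain by switching ends.

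In our construction, a vertex $v$ cares about $2\deg(v)+1$ agents and every other agent cares about three. Since \MC{} is PLS-complete on graphs of maximum degree five \citep{ET11}, we get the following corollary.

\begin{corollary}\label{cor:degree}
The problem of computing a jump stable location profile of a symmetric DPG is PLS-complete even if $|M_i|\leq 11$ for all $i\in N$.
\end{corollary}

\section{Conclusion}

We have derived the PLS-completeness of jump stability in symmetric DPGs from two observations: two friends with otherwise identical preferences share a location, and a majority of an agent's relationships can overrule the rest. Together, they yield a gadget of five agents that holds one of its members at $\frac12$.

We have not tried to optimize the bound in Corollary~\ref{cor:degree}. A natural next step is to determine the smallest bound on the size of the relationship sets for which the problem is PLS-complete. It would also be interesting to find comparable gadgets for spaces without a boundary, such as the circle, because our gadget relies on the two ends of the interval.

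\begin{thebibliography}{9}

\bibitem[Aziz et~al.(2025)]{ACLNW25}
Haris Aziz, Hau Chan, Patrick Lederer, Shivika Narang, and Toby Walsh.
\newblock Distance preservation games.
\newblock In \emph{Proceedings of the 34th International Joint Conference on Artificial Intelligence (IJCAI)}, pages 3735--3743, 2025. Full version: arXiv:2505.05765.

\bibitem[Bullinger and Suksompong(2024)]{BS24}
Martin Bullinger and Warut Suksompong.
\newblock Topological distance games.
\newblock \emph{Theoretical Computer Science}, 981, 2024. arXiv:2211.11000.

\bibitem[Deligkas et~al.(2026)]{DEGKS26}
Argyrios Deligkas, Eduard Eiben, Tiger-Lily Goldsmith, Du\v{s}an Knop, and \v{S}imon Schierreich.
\newblock Stability in distance preservation games on graphs.
\newblock arXiv:2602.15784, 2026. Extended abstract in AAMAS 2026.

\bibitem[Els\"asser and Tscheuschner(2011)]{ET11}
Robert Els\"asser and Tobias Tscheuschner.
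\newblock Settling the complexity of local max-cut (almost) completely.
\newblock In \emph{Proceedings of the 38th International Colloquium on Automata, Languages and Programming (ICALP)}, 2011. See Theorem~2 of arXiv:1004.5329.

\bibitem[Johnson et~al.(1988)]{JPY88}
David~S. Johnson, Christos~H. Papadimitriou, and Mihalis Yannakakis.
\newblock How easy is local search?
\newblock \emph{Journal of Computer and System Sciences}, 37(1):79--100, 1988.

\bibitem[Lolakapuri et~al.(2019)]{LBNPD19}
Phani~Raj Lolakapuri, Umang Bhaskar, Ramasuri Narayanam, Gyana~R. Parija, and Pankaj~S. Dayama.
\newblock Computational aspects of equilibria in discrete preference games.
\newblock arXiv:1905.11680, 2019.

\bibitem[Sch\"affer and Yannakakis(1991)]{SY91}
Alejandro~A. Sch\"affer and Mihalis Yannakakis.
\newblock Simple local search problems that are hard to solve.
\newblock \emph{SIAM Journal on Computing}, 20(1):56--87, 1991.

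\end{thebibliography}

\end{document}
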